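# Robust Exponential Stabilization of Discrete-Time Linear Systems Requires Only First-Order Lipschitz Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the stabilization of a set of discrete-time linear input-state systems by one time-invariant dynamic state-feedback law, with bounds on the plant state that do not depend on the initial state of the controller. Shakouri, Heidema, and van Waarde solved this problem for compact sets, using a discontinuous controller with two states. We characterize all sets, compact or not, that can be stabilized with a common exponential bound of prescribed rate. Whenever such a bound is achievable, we achieve it by a *globally Lipschitz* controller with *one* state, which also makes the plant state exponentially input-to-state stable with respect to process noise. For some compact sets of stabilizable systems, no differentiable controller achieves a common exponential bound. For asymptotic stabilization, compactness can be dropped altogether: in the absence of noise, a single controller, not required to be continuous, globally asymptotically stabilizes the plant state of every stabilizable system of given dimensions.

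## I. Introduction

A robust controller has to stabilize a plant that is only known to belong to some set of systems. Linear controllers often suffice when this set is small, but they can fail even for two scalar systems [1], [2]. Nonlinear controllers can do much more. In continuous time, Mårtensson [3] obtained convergence from very little prior information. Fu and Barmish [4] obtained exponential stability over compact sets by switching, and Miller and Davison [5] obtained Lyapunov stability without compactness.

Later work addressed noise and regularity. The adaptive controllers of Miller and Shahab [6], [7] give exponential stability and a bounded noise gain for certain compact sets of single-input single-output plants. Rantzer [8] bounded the $\ell_2$-gain for finite sets of systems. The controllers in [6]–[8] are discontinuous. Ho-Mock-Qai and Dayawansa [9], [10] stabilized finite families of continuous-time linear systems exponentially by feedback that is continuous, but time-varying.

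The closest work to ours is that of Shakouri, Heidema, and van Waarde [1]. They require a *time-invariant* controller with a bounded state, and stability that is *uniform in the initial state of the controller*. Thus, the controller cannot rely on an external clock or on a correctly initialized memory. Their main theorem [1, Thm. 9] concerns compact sets. It states that exponential stabilization at a rate below $\alpha$ is possible exactly when each member is $\alpha$–stabilizable, and that asymptotic stabilization is possible exactly when each member is stabilizable. Their controller is discontinuous, also after the reduction from two states to one indicated in [1, Rem. 13]. It is not determined there whether discontinuity or compactness is needed, and robustness to process noise is left as an open problem.

We strengthen this theorem in three ways.

1. We give a necessary and sufficient condition for robust $\alpha$–exponential stabilization of an *arbitrary* set. Under this condition, we construct a globally Lipschitz time-invariant law with a scalar state. It also gives an exponential input-to-state bound on the plant state (Theorems 6 and 7).
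2. We show that *every* set of stabilizable systems enables robust asymptotic stabilization. One law, depending only on the dimensions, works for all of them (Theorem 10). This law uses noise-free data and is not claimed to be continuous.
3. We show what cannot be improved. In the first result, "Lipschitz" cannot be replaced by "differentiable" (Theorem 12), and drift of the scalar controller state under persistent noise is in general unavoidable (Proposition 13). In the second, the law cannot be globally Lipschitz (Proposition 14).

Our constructions build on the moving nested sets of [9], [10] and on the online experiments of [11], [12]. The main new ingredient is a scalar Lipschitz clock that works from every initial condition and remains bounded without noise. A second one is an input constraint that limits the harm done by a wrong model, yet leaves every stabilizable system globally stabilizable.

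Sections II and III contain the preliminaries and the problem. Section IV treats the auxiliary case in which a clock is available. Sections V and VI present the exponential and the asymptotic results, and Section VII their limitations. Section VIII gives examples and Section IX concludes. The technical proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\mathbb Z_+$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean and spectral norms, $\log$ for the natural logarithm, and $e_1$ for the first unit vector of the appropriate dimension. The dimensions $n,m\ge1$ are fixed, and $\Sigma:=\mathbb R^{n\times n}\times\mathbb R^{n\times m}$.

For $\alpha\in(0,1]$, a pair $(A,B)\in\Sigma$ is *$\alpha$–stabilizable* if $A+BK$ has spectral radius less than $\alpha$ for some $K$. These pairs form the set $\Sigma_{\rm stab}(\alpha)$, and $\Sigma_{\rm stab}:=\Sigma_{\rm stab}(1)$. By the Hautus test [1, Lem. 5], $(A,B)\notin\Sigma_{\rm stab}(\alpha)$ if and only if $v^*A=\lambda v^*$ and $v^*B=0$ for some unit vector $v\in\mathbb C^n$ and some $|\lambda|\ge\alpha$.

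### B. Partial Lyapunov stability

**Definition 1** (cf. [1, Def. 1]). An autonomous system with state $(x,z)$ is *globally asymptotically stable with respect to $x$* if $x(t)\to0$ along every trajectory and, for every $\varepsilon>0$, there is $\delta>0$ such that $\|x(0)\|\le\delta$ implies $\|x(t)\|\le\varepsilon$ for all $t\in\mathbb Z_+$ and all $z(0)$.

## III. Problem Formulation

Let $\Sigma_{\rm pk}\subseteq\Sigma$ be nonempty. It need not be closed or bounded. For $(A,B)\in\Sigma_{\rm pk}$, we interconnect the system

$$x(t+1)=Ax(t)+Bu(t)+w(t) \tag{1}$$

with a feedback law

$$z(t+1)=f(x(t),z(t)),\qquad u(t)=g(x(t),z(t)), \tag{2}$$

where $z(t)\in\mathbb R^p$. The initial states are denoted by $x_0$ and $z_0$. The noise $w$ is zero unless stated otherwise. The next two definitions are those of [1].

**Definition 2.** The set $\Sigma_{\rm pk}$ *enables robust stabilization* if some law (2) has the following properties.

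- **(P1)** For each $(A,B)\in\Sigma_{\rm pk}$, the closed loop is globally asymptotically stable with respect to $x$.
- **(P2)** For each $(A,B)\in\Sigma_{\rm pk}$ and all $x_0,z_0$, the sequence $z(t)$ is bounded.

**Definition 3.** The set $\Sigma_{\rm pk}$ *enables robust $\alpha$–exponential stabilization* if some law (2) satisfies (P2) and the following property.

- **(P3)** There are $c\ge1$ and $\eta\in[0,\alpha)$ such that $\|x(t)\|\le c\eta^t\|x_0\|$ for all $(A,B)\in\Sigma_{\rm pk}$, $x_0$, $z_0$, and $t\in\mathbb Z_+$.

To account for noise, we define, for $\lambda>0$ and integers $s\le t$,

$$E_\lambda(s,t):=\max\Big\{\lambda^{t-s}\|x(s)\|,\ \max_{s\le k<t}\lambda^{t-1-k}\|w(k)\|\Big\}, \tag{3}$$

where an empty maximum is zero. We will use the following stronger form of (P3).

- **(P4)** There are $c\ge1$ and $\eta\in(0,\alpha)$ such that $\|x(t)\|\le cE_\eta(0,t)$ for all $(A,B)\in\Sigma_{\rm pk}$, $x_0$, $z_0$, $t\in\mathbb Z_+$, and *all* noise sequences $w$.

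This is exponential input-to-state stability of the plant state. Bounding the maximum in (3) by a sum shows that, for $x_0=0$, the gain from $w$ to $x$ is at most $c/(1-\eta)$ in every $\ell_r$-norm, $1\le r\le\infty$.

**Problem 1.** Characterize the sets that enable robust stabilization and those that enable robust $\alpha$–exponential stabilization. For the latter, determine how regular $f$ and $g$ can be, how small $p$ can be, and whether (P4) can be achieved.

## IV. Stabilization with an External Clock

We first allow the feedback to depend on time. Throughout this section, $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ is compact. We start with a known covering argument, see [4] and [1, Lem. 10].

**Lemma 4.** There are $\beta_0\in(0,\alpha)$, $M\ge1$, gains $K_1,\dots,K_q$, and norms $|\cdot|_1,\dots,|\cdot|_q$ with $\|x\|\le|x|_i\le M\|x\|$, such that each $(A,B)\in\Sigma_{\rm pk}$ satisfies, for some $i$,

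$$|(A+BK_i)x|_i\le\beta_0|x|_i\quad\text{for all }x\in\mathbb R^n. \tag{4}$$

*Proof.* For each $(A,B)\in\Sigma_{\rm pk}$, choose a gain $K$, a number $\beta'<\alpha$, and a norm for which the induced norm of $A+BK$ is less than $\beta'$. This inequality persists on a neighborhood of $(A,B)$. Take a finite subcover, let $\beta_0$ be the largest of the corresponding numbers $\beta'$, and rescale the norms. ∎

Fix $\beta\in(\beta_0,\alpha)$. Let $\kappa\ge1$ bound $\|A\|$ and all $\|A+BK_i\|$ on $\Sigma_{\rm pk}$, and choose $D$ such that

$$e^D\ge M\max\{\beta/(\beta-\beta_0),\ 1+\kappa/\beta\}. \tag{5}$$

Let $\mathcal K:\mathbb R\to\mathbb R^{m\times n}$ be the continuous function of period $q(D+1)$ that equals $K_i$ on $(i-1)(D+1)+[0,D]$, $i=1,\dots,q$, and is affine on the unit intervals in between. It is bounded and Lipschitz. Define

$$\psi(x,\theta):=\mathcal K(\log\|x\|+\theta)\,x\ \ (x\ne0),\qquad\psi(0,\theta):=0,\qquad\Gamma:=e^{D+q(D+1)}.$$

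The feedback $\psi(\cdot,\theta)$ applies the gains $K_i$ on concentric spherical shells, which shrink as $\theta$ increases. A trajectory cannot cross outward through a shell that carries a suitable gain. This idea goes back to [9], [10]. We need the following discrete-time version with noise, proved in Appendix A.

**Lemma 5.** Let $(A,B)\in\Sigma_{\rm pk}$, $\theta\in\mathbb R$, and $s\le t$. Suppose that (1) holds with arbitrary $w$ and

$$u(k)=\psi\big(x(k),\ \theta+(k-s)\log(1/\beta)\big),\qquad s\le k<t.$$

Then $\|x(t)\|\le\Gamma E_\beta(s,t)$.

Lemma 5 does not yet give a continuous law of the required form. A controller state equal to $t$ is unbounded. A counter modulo $N$, with state in $\mathbb R$, has a discontinuous update. A state proportional to $\beta^t$ carries no information if $z_0=0$. The next section overcomes this difficulty.

## V. Lipschitz Dynamic State-Feedback

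Our main result is the following.

**Theorem 6.** Let $\alpha\in(0,1]$, and let $\Sigma_{\rm pk}\subseteq\Sigma$ be any nonempty set. The following statements are equivalent.

- **(a)** $\Sigma_{\rm pk}$ enables robust $\alpha$–exponential stabilization.
- **(b)** There are $F\in\mathbb R^{m\times n}$ and $G\in\mathbb R^{m\times m}$ such that the set
$$\Sigma':=\{(A+BF,\,BG)\mid(A,B)\in\Sigma_{\rm pk}\}$$
is bounded and its closure is contained in $\Sigma_{\rm stab}(\alpha)$.
- **(c)** There is a law (2), with $p=1$ and with $f$ and $g$ globally Lipschitz, that satisfies (P2) and (P4).

If $\Sigma_{\rm pk}$ is bounded, these statements hold if and only if the closure of $\Sigma_{\rm pk}$ is contained in $\Sigma_{\rm stab}(\alpha)$.

In particular, (c) holds for every compact set of $\alpha$–stabilizable systems. The order $p=1$ is minimal in general, because some compact sets of stabilizable systems cannot be stabilized by static feedback [1, Thm. 15].

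We first construct the law for a compact set $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ and then prove Theorem 6. With the constants of Section IV, fix $\eta\in(\beta,\alpha)$ and set

$$L:=2\kappa,\qquad C_1:=\frac{\Gamma L}{\beta(1-\beta)},\qquad C_2:=\Big(\frac{C_1L}{\beta}\Big)^6,\qquad\gamma:=\frac{\log(1/\beta)}{\log(1+L)}.$$

Choose an integer $T\ge1$ with $C_2\beta^T\le\eta^T$. Put $\Lambda:=(1+L)^T$ and $b_j:=\Lambda^j$ for $j\in\mathbb Z_+$. Define

$$h(z):=\begin{cases}(1-\beta)(1-z), & z\le1,\\ \min\{L(z-b_j),\ (1-\beta)(b_{j+1}-z)\}, & b_j\le z\le b_{j+1}.\end{cases} \tag{6}$$

The function $h$ is nonnegative and $L$-Lipschitz, and it vanishes exactly at the points $b_j$. Let $d_j$ be its maximizer on $[b_j,b_{j+1}]$. We partition $\mathbb R$ into *pieces*. The intervals $[b_j,d_j)$ are the *rising* pieces, while $(-\infty,1)$ and the intervals $[d_j,b_{j+1})$ are the *falling* pieces. Where $h(z)>0$, define

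$$\phi(z):=\begin{cases}-\log h(z), & z<1,\\ \gamma\log\big(h(z)/h(d_j)\big), & b_j<z\le d_j,\\ -\log\big(h(z)/h(d_j)\big), & d_j\le z<b_{j+1}.\end{cases} \tag{7}$$

A step $z\mapsto z+h(z)$ multiplies $h$ by $1+L$ within a rising piece, and by $\beta$ within a falling piece. Hence, if $h(z)>0$ and the step stays in one piece, then

$$\phi(z+h(z))=\phi(z)+\log(1/\beta). \tag{8}$$

The feedback law is

$$f(x,z)=z+\max\{h(z),\|x\|\},\qquad g(x,z)=\min\Big\{1,\frac{h(z)}{\|x\|}\Big\}\,\psi(x,\phi(z)), \tag{9}$$

with $g(x,z):=0$ if $x=0$ or $h(z)=0$.

**Theorem 7.** Let $\alpha\in(0,1]$, and let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ be compact. The functions (9) are globally Lipschitz on $\mathbb R^n\times\mathbb R$. They satisfy (P2), and they satisfy (P4) with the chosen $\eta$ and $c=2C_2^2$.

Theorem 7 is proved in Appendix B. The mechanism is as follows. While $\|x\|\le h(z)$ and $z$ stays in one piece, (8) shows that $\phi(z)$ is the clock needed in Lemma 5. The zeros of $h$ act as barriers that keep $z$ bounded. If $z$ is too close to a barrier, the term $\|x\|$ pushes it across, unless $x$ is already decaying at rate $\beta$. Beyond the barrier, $h(z)$ grows faster than $\|x\|$ can without noise, so the clock recovers in one step. The barriers are far enough apart that the crossings only degrade the rate from $\beta$ to $\eta$.

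*Proof of Theorem 6.* The implication (c)⇒(a) is immediate.

(b)⇒(c): Apply Theorem 7 to the closure of $\Sigma'$, and call the resulting law $(f,g')$. Put $g(x,z):=Fx+Gg'(x,z)$. The law $(f,g)$ is globally Lipschitz. Its closed loop with $(A,B)$ equals the closed loop of $(f,g')$ with $(A+BF,BG)$.

(a)⇒(b): Let $(f,g)$ satisfy (P3). No regularity is assumed. Consider the linear subspace

$$\mathcal W:=\Big\{(x,u)\ \Big|\ \sup_{(A,B)\in\Sigma_{\rm pk}}\|Ax+Bu\|<\infty\Big\}.$$

By (P3) at $t=1$, we have $(x,g(x,z))\in\mathcal W$ for all $x,z$. Choosing $F$ on a basis, we can therefore ensure that $(x,Fx)\in\mathcal W$ for all $x$. Let $G$ be the orthogonal projector onto $\{u\mid(0,u)\in\mathcal W\}$. Then every column of $A+BF$ and of $BG$ is bounded over $\Sigma_{\rm pk}$, so $\Sigma'$ is bounded. If $\Sigma_{\rm pk}$ is bounded, then $G=I$ and we take $F=0$.

Since $g(x,z)-Fx\in\operatorname{im}G$, the pair $(A',B')=(A+BF,BG)$ satisfies

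$$Ax+Bg(x,z)=A'x+B'\big(g(x,z)-Fx\big)=A'x+B'\tilde g(x,z).$$

Here $\tilde g(x,z)$ is the orthogonal projection of $g(x,z)-Fx$ onto $(\bigcap_{\Sigma'}\ker B')^\perp$. On that subspace, $u\mapsto\sup_{\Sigma'}\|B'u\|$ is a norm. By (P3) at $t=1$ and the boundedness of $\Sigma'$, there is thus a constant $\ell$ such that $\|\tilde g(x,z)\|\le\ell\|x\|$ for all $x,z$.

Suppose that a pair $(\bar A,\bar B)$ in the closure of $\Sigma'$ is not $\alpha$–stabilizable. Take a unit vector $v$ and $|\lambda|\ge\alpha$ with $v^*\bar A=\lambda v^*$ and $v^*\bar B=0$. Given $\delta>0$, choose $(A',B')\in\Sigma'$ with $\|A'-\bar A\|\le\delta$ and $\|B'-\bar B\|\le\delta$. Its closed-loop trajectories satisfy

$$|v^*x(t+1)-\lambda v^*x(t)|\le\delta(1+\ell)c\eta^t\|x_0\|.$$

Divide by $|\lambda|^{t+1}$ and sum over $t$. Since $\lambda^{-t}x(t)\to0$, telescoping gives

$$|v^*x_0|\le\frac{\delta(1+\ell)c\|x_0\|}{\alpha-\eta}.$$

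As $\delta$ and $x_0\in\mathbb R^n$ are arbitrary, $v=0$, a contradiction. This proves (b).

The last assertion follows because both arguments apply with $F=0$ and $G=I$ when $\Sigma_{\rm pk}$ is bounded. ∎

**Remark 8.** The laws in [1], [4] test a decay condition and discard a gain when the test fails. The law (9) performs no such test and stores no gain index. It also tolerates measurement errors. If the controller receives $\tilde x=x+v$, then $\tilde x$ satisfies (1) with noise $w(t)+v(t+1)-Av(t)$, so (P4) applies to $\tilde x$.

**Remark 9.** Property (P2) concerns $w=0$. Under persistent noise, the state $z$ of (9) may grow without bound, although (P4) remains valid. Proposition 13 shows that continuous first-order laws cannot avoid this in general. A discontinuous law can avoid it. Increase $D$ so that $q(D+1)=N\log(1/\beta)$ for an integer $N$, and take $f(x,z)=(z+1)\bmod N$ and $g(x,z)=\psi(x,z\log(1/\beta))$. Lemma 5 gives (P4), and $z(t)\in[0,N)$ for all $t\ge1$ and all $w$.

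## VI. Asymptotic Stabilization Without Compactness

We now turn to Definition 2, in which the bounds may depend on the system, but not on $z_0$.

**Theorem 10.** A nonempty set $\Sigma_{\rm pk}\subseteq\Sigma$ enables robust stabilization if and only if $\Sigma_{\rm pk}\subseteq\Sigma_{\rm stab}$. More precisely, for each $\epsilon\in(0,1)$ there is a law (2), depending only on $n$, $m$, and $\epsilon$, with the following properties for $w=0$. It satisfies (P2) on $\Sigma_{\rm stab}$, and for each $(A,B)\in\Sigma_{\rm stab}$ there are $c\ge1$ and $\eta\in(0,1)$ such that

$$\|x(t)\|\le c\eta^t\max\{\|x_0\|^{1-\epsilon},\|x_0\|^{1+\epsilon}\}\quad\text{for all }x_0,\ z_0,\ t\in\mathbb Z_+. \tag{10}$$

The difficulty is that arbitrarily large gains are needed, whereas $z_0$ may encode an arbitrarily wrong model. We therefore impose one input constraint on all models. Fix $\delta>0$ with $(1+\delta)^{2(n+m)}\le1+\epsilon$, and let

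$$\omega(r):=\max\{r^{1-\delta},r^{1+\delta}\},\qquad r\ge0.$$

Call a trajectory of (1) *admissible* if, at every time, $u(t)=0$ or $\|u(t)\|<\omega(\|x(t)\|)$. Let $W_{A,B}(x)$ be the infimum of the cost $\sum_{t\ge0}\|x(t)\|$ over all admissible trajectories starting at $x$. The next lemma is proved in Appendix C.

**Lemma 11.** Let $(A,B)\in\Sigma_{\rm stab}$. There is $C\ge1$ such that $\|x\|\le W_{A,B}(x)\le C\|x\|$ for all $x$. Moreover, for every $x\ne0$, the set

$$\mathcal U_{A,B}(x):=\big\{u\ \big|\ \|u\|<\omega(\|x\|),\ \ W_{A,B}(Ax+Bu)<W_{A,B}(x)-\tfrac12\|x\|\big\}$$

is nonempty and open.

Openness allows us to keep experimenting while stabilizing. We use the rank-increasing input selection of van Waarde [11], with the stopping condition that Gramlich and Ebenbauer [12, Thm. 4.1] gave for possibly uncontrollable systems.

The controller stores a model $(\hat A,\hat B)\in\Sigma_{\rm stab}$ and a list $\mathcal D=((x_1,u_1),\dots,(x_k,u_k))$ of linearly independent vectors, where $0\le k\le n+m$. Padding the list with zero vectors represents these data in $\mathbb R^p$, with $p=(n+m)(2n+m)$. Every other point of $\mathbb R^p$ is read as the model $(0,0)$ with an empty list.

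If $x=0$, the controller applies $u=0$ and keeps its state. Otherwise, it performs two steps.

1. If $\{x\}\times\mathbb R^m\subseteq\operatorname{span}\mathcal D$, it makes an *update*. With $x_{k+1}:=x$, call a model *consistent* if $\hat Ax_i+\hat Bu_i=x_{i+1}$ for $i=1,\dots,k$. If the stored model is inconsistent, it is replaced by a consistent stabilizable model, provided one exists. The list is then emptied.
2. It applies an input $u\in\mathcal U_{\hat A,\hat B}(x)$ with $(x,u)\notin\operatorname{span}\mathcal D$, and appends $(x,u)$ to the list.

Step 2 is always possible. After Step 1, the excluded inputs form an empty set or a proper affine subspace, which cannot contain a nonempty open set. Fixing the choices in both steps once and for all defines $f$ and $g$.

*Proof of Theorem 10.* If $v^*A=\lambda v^*$ and $v^*B=0$ with $v\neq 0$ and $|\lambda|\ge1$, then $v^*x(t)=\lambda^tv^*x_0$ under every law. This proves necessity. Since (10) implies (P1), it remains to prove (10) and (P2).

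Fix $(A,B)\in\Sigma_{\rm stab}$, $x_0$, and $z_0$. Once $x$ is zero, the closed-loop state remains constant, so we only consider times before this happens. The list grows by one independent vector per step. Hence, the first two updates occur at times $t_1\le n+m$ and $t_2\le2(n+m)$.

At time $t_2$, the list consists of the actual pairs $(x(t),u(t))$, $t_1\le t<t_2$. Its span contains $\{x(t_2)\}\times\mathbb R^m$, and therefore $\{0\}\times\mathbb R^m$. It thus equals $V\times\mathbb R^m$, where

$$V:=\operatorname{span}\{x(t_1),\dots,x(t_2-1)\}\ni x(t_2).$$

The map $(x,u)\mapsto Ax+Bu$ sends each listed pair into $V$. Consequently, $AV+\operatorname{im}B\subseteq V$, and $x(t)\in V$ for all $t\ge t_2$.

The true system is consistent and stabilizable, so the model stored after this update is consistent. It therefore agrees with $(A,B)$ on $V\times\mathbb R^m$ and is never replaced again. The two systems have the same trajectories from $V$, which gives $\mathcal U_{\hat A,\hat B}(x)=\mathcal U_{A,B}(x)$ for all nonzero $x\in V$. By Lemma 11, with $\eta:=1-1/(2C)$,

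$$W_{A,B}(x(t+1))\le\eta W_{A,B}(x(t)),\qquad\|x(t)\|\le C\eta^{t-t_2}\|x(t_2)\|\qquad(t\ge t_2).$$

Before time $t_2$, the input constraint and $r\le\omega(r)$ give

$$\|x(t+1)\|\le(\|A\|+\|B\|)\,\omega(\|x(t)\|).$$

The function $\omega$ is increasing, and $\omega(sr)\le s^2\omega(r)$ for $s\ge1$. Its $t$-fold iterate is $\max\{r^{(1-\delta)^t},r^{(1+\delta)^t}\}$. For $t\le2(n+m)$, both exponents lie in $[1-\epsilon,1+\epsilon]$. Thus,

$$\|x(t)\|\le C'\max\{\|x_0\|^{1-\epsilon},\|x_0\|^{1+\epsilon}\}\qquad(t\le t_2),$$

with $C'$ independent of $x_0$ and $z_0$. Together with $t_2\le2(n+m)$, these estimates prove (10).

Finally, $x$ and $u$ are bounded, and the model is constant after $t_2$. Hence $z$ is bounded. ∎

## VII. Fundamental Limitations

### A. Differentiable feedback

The Lipschitz law in Theorem 6 cannot in general be replaced by a differentiable one, even if the controller may have many states and (P2) is dropped.

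**Theorem 12.** Consider the compact set

$$\Sigma_{\rm pk}=\{(a\,e_1e_1^\top,\ e_1e_1^\top)\in\Sigma\mid|a|\le2\},$$

which is contained in $\Sigma_{\rm stab}(\alpha)$ for every $\alpha\in(0,1]$. No law (2), of any order, satisfies (P3) with $\alpha=1$ together with either of the following conditions:

- **(i)** $f$ and $g$ are differentiable at every point $(0,z)$;
- **(ii)** $f$ is continuous and $g$ is continuously differentiable.

*Proof.* Suppose that such a law exists. Fix $z_0$ and let $x_0=se_1$. Then $x(t)=y(t)e_1$, where

$$y(t+1)=ay(t)+g_1(y(t),z(t)),\qquad g_1(y,z):=e_1^\top g(ye_1,z).$$

Property (P3) gives $g_1(0,z)=0$ for every $z$. For $s=0$, the controller therefore follows a trajectory $\bar z(t)$ that does not depend on $a$. Put $k_t:=\partial_yg_1(0,\bar z(t))$. By induction on $t$,

$$\lim_{s\to0}\frac{y(t)}{s}=\pi_t(a):=\prod_{j=0}^{t-1}(a+k_j).$$

In case (i), the induction step follows from the chain rule and $\partial_zg_1(0,z)=0$. In case (ii), it follows from $g_1(y,z)=y\int_0^1\partial_yg_1(\theta y,z)\,d\theta$ and from $(y(t),z(t))\to(0,\bar z(t))$ as $s\to0$.

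Thus (P3) implies $\max_{|a|\le2}|\pi_t(a)|\le c\eta^t\to0$. However, by Chebyshev's theorem [13], every monic polynomial of degree $t\ge1$ has maximum modulus at least $2^{1-t}$ on $[-1,1]$. After rescaling, this gives $\max_{|a|\le2}|\pi_t(a)|\ge2$, a contradiction. ∎

### B. Drift of the controller state under noise

The following set is a variant of the one in [1, Lem. 16].

**Proposition 13.** Let $n=m=1$ and

$$\Sigma_{\rm pk}=\{(a,1)\mid0\le a\le2\}\cup\{(0,b)\mid|b|\le1\}.$$

Suppose that a law with $p=1$ and continuous $f$ satisfies (P1). Then, for the system $(0,0)$, every nonzero constant noise makes $z(t)$ unbounded.

*Proof.* For every $x\ne0$ and every $u$, some $(a,b)\in\Sigma_{\rm pk}$ satisfies $ax+bu=x$. Indeed, take $(0,x/u)$ if $|u|\ge|x|$, and $(1-u/x,1)$ otherwise. A solution of $f(x,z)=z$ with $x\ne0$ would therefore be an equilibrium of one of the closed loops, contrary to (P1). By continuity, $f(x,z)-z$ has a constant nonzero sign for each fixed $x\ne0$.

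For the system $(0,0)$ and $w\equiv\bar w\ne0$, we have $x(t)=\bar w$ for $t\ge1$. Hence $z(t)$ is monotone for $t\ge1$. A finite limit would be a fixed point of $f(\bar w,\cdot)$, so $z(t)$ is unbounded. ∎

### C. Feedback for all stabilizable systems

**Proposition 14.** Let $\Sigma_{\rm pk}=\Sigma_{\rm stab}$. No law satisfies (10) with $\epsilon=0$, even with system-dependent $c$ and $\eta$. No law with globally Lipschitz $g$ satisfies (P1).

*Proof.* Either assumption, applied to the system $(0,e_1e_1^\top)$, yields $\ell>0$ with $|e_1^\top g(x,z)|\le\ell\|x\|$ for all $x,z$. In the first case, this is (10) at $t=1$. In the second, (P1) gives $e_1^\top g(0,z)=0$, and the Lipschitz property gives the bound.

For the stabilizable system $(2e_1e_1^\top,\ell^{-1}e_1e_1^\top)$ and $x_0=e_1$, it follows that $\|x(t+1)\|\ge\|x(t)\|$ for all $t$. Thus $x(t)$ does not converge to zero. ∎

## VIII. Examples

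The scalar set $\{(2,b)\mid0<b\le1\}$ enables robust stabilization by Theorem 10. Its closure contains $(2,0)$, so by Theorem 6 it does not enable robust $\alpha$–exponential stabilization for any $\alpha\in(0,1]$. Asymptotic and exponential stabilization, which are equivalent for compact sets [1], thus differ already for bounded sets of controllable systems.

Next, consider the unbounded family

$$x(t+1)=(a+\theta)x(t)+\theta u_1(t)+bu_2(t),\qquad\theta\in\mathbb R,\quad|a|\le2,\quad b=\pm1.$$

The matrices $F=[-1\ \ 0]^\top$ and $G=\operatorname{diag}(0,1)$ transform it into the compact set of controllable pairs $(a,[0\ \ b])$. Hence Theorem 6(c) holds for every $\alpha\in(0,1]$.

Finally, no linear time-invariant controller stabilizes both $(2,1)$ and $(2,-1)$ [1], [2]. For this pair, the law (9) applies with

$$K_1=-2,\quad K_2=2,\quad M=1,\quad\beta_0=\tfrac14,\quad\beta=\tfrac12,\quad\kappa=4,\quad D=\log9.$$

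Then $\Gamma=729e^2$ and $C_2=(512\Gamma)^6$, and $T=152$ suffices for $\eta=0.9$. As this shows, the constants are explicit but very large. We have not tried to optimize them.

## IX. Conclusion

We have characterized robust asymptotic and robust exponential stabilization for arbitrary sets of discrete-time linear input-state systems. The former requires only that each member is stabilizable. The latter, whenever possible, can be achieved by a globally Lipschitz time-invariant law with one state, together with an input-to-state bound on the plant state. In general, such a law can be neither static nor differentiable.

Two questions remain open. The first is whether the law of Theorem 10 can be chosen continuous. The second is how small the overshoot constant $c$ can be for Lipschitz laws of a given order.

## Appendix

### A. Proof of Lemma 5

Let $i$ satisfy (4). Put $y(k):=e^\theta\beta^{s-k}x(k)$ and $v(k):=e^\theta\beta^{s-k-1}w(k)$. Then

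$$y(k+1)=\beta^{-1}\big(Ay(k)+B\psi(y(k),0)\big)+v(k),\qquad s\le k<t.$$

Let $\mu:=e^\theta\beta^{s-t}E_\beta(s,t)$. This is the largest of $\|y(s)\|$ and the numbers $\|v(k)\|$, $s\le k<t$. If $\mu=0$, then $x(t)=0$. Otherwise, by periodicity, there is $R\in[\mu,e^{q(D+1)}\mu]$ such that $\mathcal K=K_i$ on $[\log R,\log R+D]$.

We claim that $|y(k)|_i\le e^DR$ for $s\le k\le t$. This holds at $k=s$ because $M\le e^D$. Suppose that it holds at some $k<t$. If $\|y(k)\|\ge R$, then $\|y(k)\|\in[R,e^DR]$ and the gain is $K_i$. By (4) and (5),

$$|y(k+1)|_i\le(\beta_0/\beta)e^DR+MR\le e^DR.$$

If $\|y(k)\|<R$, we use that $\mathcal K$ takes values in the convex hull of the gains. This gives

$$|y(k+1)|_i\le M(\kappa/\beta+1)R\le e^DR.$$

The claim follows. Hence $\|y(t)\|\le\Gamma\mu$, which is the assertion. ∎

### B. Proof of Theorem 7

*Step 1: Lipschitz continuity.* The function $f$ is Lipschitz because $h$ is. Let $k_0$ bound $\|\mathcal K\|$, and let $k_1$ be a Lipschitz constant of $\mathcal K$. Note that

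$$\|g(x,z)\|\le k_0\min\{\|x\|,h(z)\}. \tag{11}$$

Fix $z$ with $h(z)>0$, and let $\Pi$ be the projection onto the closed ball of radius $h(z)$ about the origin. It is nonexpansive, and $g(x,z)=\mathcal K(\log\|x\|+\phi(z))\Pi(x)$ for $x\ne0$. For $0<\|x'\|\le\|x\|$,

$$\|g(x,z)-g(x',z)\|\le k_0\|x-x'\|+k_1\|x'\|\log\frac{\|x\|}{\|x'\|}\le(k_0+k_1)\|x-x'\|.$$

By (11), the final bound also holds if $x'=0$ or $h(z)=0$.

Now fix $x\ne0$. On $\{h>0\}$, the function $\phi$ is locally Lipschitz, with $h|\phi'|\le L\max\{1,\gamma\}$ almost everywhere. On this set,

$$g(x,z)=\min\{\|x\|,h(z)\}\,\mathcal K(\log\|x\|+\phi(z))\,\frac{x}{\|x\|}$$

is therefore locally Lipschitz in $z$, with derivative bounded almost everywhere by $L(k_0+k_1\max\{1,\gamma\})$. The zeros of $h$ are isolated, and $g(x,\cdot)$ is continuous at them by (11). Thus $g$ is Lipschitz in each argument, uniformly in the other, and hence globally Lipschitz.

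*Step 2: Reduction to bounded growth.* Fix a system in $\Sigma_{\rm pk}$ and a closed-loop trajectory with arbitrary noise. Write $r(k):=\|x(k)\|$. The sequence $z(k)$ is nondecreasing. Since $u(k)=Kx(k)$ for some $K$ in the convex hull of $0,K_1,\dots,K_q$,

$$r(k+1)\le\kappa r(k)+\|w(k)\|.$$

We prove (P4) at a given time $t_1$, and may assume that $r(t_1)>0$. Let $t_0\in\{0,\dots,t_1\}$ be the smallest time such that

$$r(k+1)\le Lr(k)\quad\text{for all }t_0\le k<t_1. \tag{12}$$

Then $r$ is positive on $[t_0,t_1]$. If $t_0>0$, we have $r(t_0)>2\kappa r(t_0-1)$, so $r(t_0)\le2\|w(t_0-1)\|$. In either case,

$$E_\eta(t_0,t_1)\le2E_\eta(0,t_1). \tag{13}$$

We say that a time interval $[s,t]\subseteq[t_0,t_1]$ *has factor* $C\ge1$ if $r(t)\le CE_\beta(s,t)$. By (3), if $[s,t]$ and $[t,t']$ have factors $C$ and $C'$, then $[s,t']$ has factor $CC'$. By (12), a single step has factor $L/\beta$.

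Call a time $k$ *regular* if $r(k)\le h(z(k))$ and $h(z(k))>0$. On $[t_0,t_1]$, the second condition follows from the first. At a regular time,

$$z(k+1)=z(k)+h(z(k)),\qquad u(k)=\psi(x(k),\phi(z(k))).$$

By (8) and Lemma 5, the following holds for any $s\le t$.

**(R)** If $z(s),\dots,z(t)$ lie in one piece and the times $s,\dots,t-1$ are regular, then $r(t)\le\Gamma E_\beta(s,t)$.

*Step 3: A stay in one piece has factor $C_1$.* Let $t_0\le s<t\le t_1$, and let $z(s),\dots,z(t)$ lie in one piece.

If the piece is rising, then (6), (9), and (12) give, for $s<k\le t$,

$$h(z(k))\ge L\big(z(k)-z(k-1)\big)\ge Lr(k-1)\ge r(k).$$

All these times are regular. By (R), the interval $[s,t]$ has factor $\Gamma L/\beta\le C_1$.

Suppose that the piece is falling, with right endpoint $b$, so that $h(z)=(1-\beta)(b-z)$ on it. If $s,\dots,t-1$ are all regular, then (R) applies. Otherwise, let $\sigma<t$ be the first of them that is not. The interval $[s,\sigma]$ has factor $\Gamma$. Moreover, $b-z(\sigma)<r(\sigma)/(1-\beta)$, and $b-z(k+1)\le\beta(b-z(k))$ for $s\le k<t$. Therefore,

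$$r(t-1)\le z(t)-z(t-1)<b-z(t-1)\le\frac{\beta^{t-1-\sigma}}{1-\beta}\,r(\sigma).$$

By (12), the interval $[\sigma,t]$ has factor $L/(\beta(1-\beta))$. Hence $[s,t]$ has factor $C_1$.

*Step 4: An interval of length at most $T$ has factor $C_2$.* Let $[s,t]\subseteq[t_0,t_1]$ with $t-s\le T$. We show that $z$ visits at most six pieces during this interval. This is clear if $z(k)<1$ for all $s\le k<t$. Otherwise, let $\sigma<t$ be the first time in the interval with $z(\sigma)\ge1$. For $\sigma<k<t$,

$$r(k)\le Lr(k-1)\le L\big(z(k)-z(k-1)\big)\le Lz(k),\qquad h(z(k))\le Lz(k).$$

Thus $z(k+1)\le(1+L)z(k)$, and so $z(t)\le\Lambda z(\sigma+1)$. The values $z(\sigma+1),\dots,z(t)$ therefore lie in some $[b_j,b_{j+2})$, which consists of four pieces. Adding $(-\infty,1)$ and the piece containing $z(\sigma)$ gives at most six.

Since $z$ is nondecreasing, $[s,t]$ splits into at most six stays in one piece and five single steps. It thus has factor $C_1^6(L/\beta)^5\le C_2$.

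*Step 5: Property (P4).* If $[s,s+T]\subseteq[t_0,t_1]$, then Step 4 and $C_2\beta^T\le\eta^T$ give

$$r(s+T)\le\max\Big\{\eta^Tr(s),\ C_2\max_{s\le k<s+T}\eta^{s+T-1-k}\|w(k)\|\Big\}.$$

By induction, $r(t_0+jT)\le C_2E_\eta(t_0,t_0+jT)$ whenever $t_0+jT\le t_1$. Applying Step 4 to the remaining interval and using (13), we obtain

$$r(t_1)\le C_2^2E_\eta(t_0,t_1)\le2C_2^2E_\eta(0,t_1).$$

*Step 6: Property (P2).* Let $w=0$. By Step 5, $r(t)\le\bar r:=2C_2^2\|x_0\|$ for all $t$. Since $h(d_j)=\Lambda^jh(d_0)\to\infty$, we can choose $j$ with

$$d_j>z_0,\qquad\beta h(d_j)\ge\Gamma\bar r.$$

We show that $z(t)<b_{j+1}$ for all $t$. This is clear if $z$ never reaches $d_j$. Otherwise, let $s\ge1$ be the first time with $z(s)\ge d_j$. The map $z\mapsto z+h(z)$ is increasing and $\bar r\le h(d_j)$, so

$$z(s)\le d_j+h(d_j)<b_{j+1},\qquad h(z(s))\ge\beta h(d_j)\ge\Gamma\bar r.$$

Suppose that $t\ge s$ and that all times in $[s,t)$ are regular. A regular step does not leave a falling piece, and it multiplies $h$ by $\beta$. Hence (R) gives

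$$r(t)\le\Gamma\beta^{t-s}\bar r\le\beta^{t-s}h(z(s))=h(z(t)),$$

so $t$ is regular as well. By induction, $z$ remains in $[d_j,b_{j+1})$ from time $s$ on. Since also $z(t)\ge z_0$, property (P2) holds. ∎

### C. Proof of Lemma 11

Write $W=W_{A,B}$. Clearly, $W(0)=0$ and $W(x)\ge\|x\|$.

*Step 1: Small and large states.* We show that there are $R>1$ and $c_0$ such that $W(x)\le c_0\|x\|$ outside the annulus $\mathcal A:=\{x\mid1/R\le\|x\|\le R\}$. If $A$ is Schur, the zero input gives this bound for all $x$.

Otherwise, let $v^*A=\lambda v^*$ with $\|v\|=1$ and $|\lambda|\ge1$. By stabilizability, $v^*B\hat u\ne0$ for some unit vector $\hat u\in\mathbb R^m$. We construct a loop with state $\xi$ and input $\nu$. Start at $\xi(0)=0$, apply $\hat u$, and then apply $n-1$ zero inputs. We have $v^*\xi(t)=\lambda^{t-1}v^*B\hat u\ne0$ for $1\le t\le n$. The state $\xi(n)$ lies in the reachable subspace, so it can be steered to zero. Do so, and let $\tau>n$ be the first time of return to zero. Put $\xi(t)=0$ and $\nu(t)=0$ for $t\ge\tau$.

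By stabilizability, $\mathbb R^n$ is the sum of the reachable subspace and the stable invariant subspace of $A$. Hence any $x$ can be steered into the latter in $n$ steps, by inputs that depend linearly on $x$. Continuing with zero input gives a trajectory $(\bar x,\bar u)$ such that

$$\sum_{t\ge0}\big(\|\bar x(t)\|+\|\bar u(t)\|\big)\le c_1\|x\|,$$

with $c_1$ independent of $x$.

Choose $S$ such that $S\|\xi(t)\|\ge c_1+1$ for $0<t<\tau$, and consider the trajectory

$$\big(\bar x+S\|x\|\xi,\ \ \bar u+S\|x\|\nu\big).$$

It starts at $x$ and has cost at most $c_0\|x\|$, for a constant $c_0$. For $t<\tau$, its state has norm at least $\|x\|$, and its input has norm at most $c_2\|x\|$, for a constant $c_2$. For $t\ge\tau$, its input is zero. It is therefore admissible whenever $\omega(\|x\|)>c_2\|x\|$. Since $\omega(r)/r\to\infty$ both as $r\to0$ and as $r\to\infty$, a suitable $R$ exists.

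*Step 2: Finiteness.* We may again assume that $A$ is not Schur. Starting from $x\ne0$, apply the admissible inputs $u(t)=\pm\frac12\|x(t)\|\hat u$. The sign can be chosen such that

$$|v^*x(t+1)|^2\ge|v^*x(t)|^2+\tfrac14\|x(t)\|^2|v^*B\hat u|^2.$$

Then $|v^*x(1)|>0$, and $|v^*x(t)|$ grows geometrically because $\|x(t)\|\ge|v^*x(t)|$. Thus $\|x(t)\|>R$ at some time. By Step 1, $W(x)<\infty$.

*Step 3: Upper semicontinuity.* At zero, this follows from Step 1. Let $x\ne0$ and $0<\varepsilon<\min\{1/R,\|x\|\}$. Take an admissible trajectory from $x$ with cost less than $W(x)+\varepsilon$, and let $s$ be the first time with $\|x(s)\|<\varepsilon$.

Before time $s$, the states are nonzero, so the inequalities $\|u(t)\|<\omega(\|x(t)\|)$ hold strictly. The same $s$ inputs are therefore admissible from every $x'$ close enough to $x$, and they lead to a state of norm less than $\varepsilon$. Continuing as in Step 1 gives

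$$W(x')\le W(x)+(2+c_0)\varepsilon$$

for all $x'$ close enough to $x$. Hence $W$ is upper semicontinuous.

*Step 4: Conclusion.* Being finite and upper semicontinuous, $W$ is bounded above on the compact set $\mathcal A$. With Step 1, this gives $W(x)\le C\|x\|$ on $\mathbb R^n$.

Upper semicontinuity also shows that $\mathcal U_{A,B}(x)$ is open. For $x\ne0$, this set contains the first input of any admissible trajectory with cost less than $W(x)+\frac12\|x\|$, so it is nonempty. ∎
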